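# Prefix-wise EF1 and Nash Social Welfare in Random Order: The Optimal Ratio for Identical Additive Valuations and a Submodular Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much Nash social welfare (NSW) can be guaranteed when indivisible goods arrive in random order and envy-freeness up to one good (EF1) must hold after every arrival. For identical additive valuations, the known guarantee is the factor $e^{-1/e}\approx0.692$ shared by all EF1 allocations. We prove that, as the number $n$ of agents grows, the best possible ratio converges to
$$\rho=\min_{0<x<1}\Big(\frac{x\ln(1/x)}{1-x}\Big)^{x}=0.8189\ldots$$
The least-valued-bundle rule attains this ratio. No prefix-wise EF1 algorithm exceeds it asymptotically, even one that sees the whole arrival sequence in advance. For every $n$, the rule achieves more than $0.79$.

We further consider identical monotone submodular valuations. In worst-case order, the ratio of the rule is at most $2/n$. In random order, we prove that it is at least $e^{-1/2}-o(1)\approx0.606$. This is close to the hardness threshold $1-1/e\approx0.632$ for offline algorithms with no fairness constraint.

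**Keywords:** Fair division · EF1 · Nash social welfare · Random-order model · Renewal theory

## 1 Introduction

When indivisible goods are allocated all at once, fairness and Nash social welfare agree: under additive valuations, an allocation of maximum positive NSW is EF1 [7]. When goods must be handed out as they arrive, one wants every intermediate allocation to be EF1. This requirement is called *prefix-wise* (or *temporal*) EF1, and it can exclude all allocations of maximum NSW.

Yang et al. [19] study NSW under prefix-wise EF1 for identical additive valuations. In their online setting, the goods arrive in uniformly random order. They train a policy by reinforcement learning and compare it with the *least-valued-bundle rule* (LV), which gives each good to a currently poorest agent. The learned policy does slightly better on their test distributions. Without a restriction on the item values, however, both policies are only known to achieve $e^{-1/e}$, as every EF1 allocation does [4].

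This leaves two questions. How much welfare does prefix-wise EF1 cost in random order? Can learning, lookahead or computation give a better guarantee than LV? We answer both as $n\to\infty$. We then treat submodular valuations, a direction proposed in [19].

### 1.1 Our Contributions

**Additive setting.** First, we give instances on which the best prefix-wise EF1 allocation, chosen with hindsight, has expected NSW at most $\rho+O(1/n)$ times the optimum (Theorem 2). Second, as our main result, we prove that LV achieves $\rho-o(1)$ on every instance (Theorem 4). The error term depends only on $n$, and the number and values of the goods are unrestricted. The proof reduces the allocation process to one stopped random walk and establishes a sharp inequality for that walk. Third, a symmetry argument gives the ratio $0.79$ for every $n$ (Theorem 3).

**Submodular setting.** We prove that LV achieves $e^{-1/2}-o(1)$ for every identical monotone submodular valuation (Theorem 5). The rule makes one value query per good and maintains exact EF1. The analysis uses a logarithmic potential that is linearized below a threshold, and the threshold decreases over time.

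| Valuation and order | Guarantee of LV | Upper bound | Status/source |
|---|---|---|---|
| Additive, worst-case | $e^{-1/e}$ | $e^{-1/e}+o(1)$, any prefix-wise EF1 algorithm | [4]; Remark 1 |
| **Additive, random** | $\rho-o(1)$, and $0.79$ for all $n$ | $\rho+o(1)$, any prefix-wise EF1 algorithm | **this work** |
| **Submodular, random** | $e^{-1/2}-o(1)$ | $1-1/e$, polynomial time, unless P = NP | **this work**; upper bound [10, 14] |

*Table 1. NSW guarantees under identical valuations.*

### 1.2 Related Work

**EF1 and Nash social welfare.** Barman, Krishnamurthy and Vaish [4] proved the $e^{-1/e}$ bound by comparing with a relaxation in which large goods stay whole and small goods are divisible. We use this relaxation, which goes back to Cole and Gkatzelis [8]. Yang et al. [19] sharpen the bound when all goods are small.

**Online and temporal fair division.** The EF1 property of LV follows from the argument of Lipton et al. [15]; see also [2, 9, 19]. Elkind et al. [9] show that temporal EF1 can be incompatible with Pareto optimality. Online NSW maximization has been studied for divisible goods without this constraint [3, 13].

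**Random-order scheduling.** The closest analysis is that of Albers, Gálvez and Janke [1], who show that LV loses a factor $\Theta(n/\log n)$ for the max-min objective in random order. They track the average load of the machines that hold no large job, and our proof of Theorem 2 adapts this calculation to arbitrary EF1 sequences. A sharp NSW guarantee also has to handle goods whose value is comparable to a whole bundle. This is the purpose of our random-walk inequality.

**Submodular valuations.** For general submodular valuations, offline NSW can be approximated within $4+\varepsilon$ [11] and $3.56+\varepsilon$ [5]. Garg, Kulkarni and Kulkarni [10] achieve $e/(e-1)$ for constantly many agents. They prove matching hardness through the reduction of Khot et al. [14], whose agents are identical. For identical agents, a random assignment achieves $1-1/e$ of the optimal *utilitarian* welfare [17], but it can leave agents with nothing. Wei et al. [18] obtain a $1/n$ max-min guarantee for an offline rule that serves the poorest agent.

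**Positioning of this paper.** To our knowledge, these are the first NSW guarantees under prefix-wise EF1 that exploit random arrivals. They concern the worst instance, so they are consistent with the gains on particular distributions reported in [19].

## 2 Preliminaries and Problem Specification

There are $n\ge2$ agents and a set $M$ of $m$ goods. The agents share a monotone valuation $v$ with $v(\emptyset)=0$, which is additive except in Section 3.4 and Appendix C. For an allocation $A=(A_1,\dots,A_n)$, let $\mathrm{NSW}(A)=(\prod_i v(A_i))^{1/n}$. Let $\mathrm{OPT}$ be the maximum over all allocations. We assume $\mathrm{OPT}>0$.

**Definition 1 (Prefix-wise EF1).** An allocation is EF1 if, for all $i,j$ with $A_j\neq\emptyset$, some $g\in A_j$ satisfies $v(A_i)\ge v(A_j\setminus\{g\})$. An assignment of a sequence of goods is prefix-wise EF1 if its restriction to every prefix is EF1.

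**Definition 2 (Random-order ratio).** The ratio of an algorithm for $n$ agents is the infimum over instances of $\mathbb E[\mathrm{NSW}]/\mathrm{OPT}$, where the goods arrive in uniformly random order.

We break ties in LV by smallest index. The following notation is used throughout:
$$\Lambda(x)=\int_0^1x^s\,ds=\frac{1-x}{\ln(1/x)},\qquad f(x)=x\ln\frac{\Lambda(x)}{x}\qquad(0<x<1).$$
The function $f$ is positive and tends to $0$ at both endpoints. Let $x^*$ be a maximizer, and put
$$\gamma=f(x^*),\qquad \lambda=x^*/\Lambda(x^*),\qquad \rho=e^{-\gamma}=\lambda^{x^*}.$$
Numerically, $x^*\approx0.34$, $\gamma\approx0.19973$ and $\lambda\approx0.555$.

Let $h(y)=y$ for $0\le y\le1$ and $h(y)=1+\ln y$ for $y\ge1$. This function is increasing, concave and subadditive, and $h(y)\ge1+\ln y$. We write $y^+=\max\{y,0\}$.

### 2.1 Known Baseline Guarantee

The least bundle value never decreases. Hence, at all times during a run of LV,
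$$\text{each bundle without its last good is worth at most the least bundle value.}\tag{1}$$
In particular, LV is prefix-wise EF1 for every monotone $v$, and the following bound applies to it.

**Theorem 1 (Barman–Krishnamurthy–Vaish [4]).** *Under identical additive valuations, every EF1 allocation has NSW at least $e^{-1/e}\,\mathrm{OPT}$.*

## 3 Theoretical Results: Impossibility and Optimality

### 3.1 An Upper Bound for All Prefix-wise EF1 Algorithms

**Theorem 2 (Price of prefix-wise EF1).** *For every $n$ there is an additive instance on which the largest NSW of a prefix-wise EF1 assignment, averaged over all arrival orders, is at most $(\rho+O(1/n))\,\mathrm{OPT}$.*

*Proof.* Let $d=\lceil x^*n\rceil$ and $k=n-d$. Take $k$ large goods of value $n^2$ and $dn^2$ small goods of value $n^{-2}$. Then $\mathrm{OPT}\ge(n^2)^{k/n}$.

Fix an order and a prefix-wise EF1 assignment. Call an agent *free* while she holds no large good. Some agent is free at the end and has value at most $d<n^2$. By EF1, nobody holds two large goods, so exactly $d$ agents remain free. EF1 also implies that the values of the free agents always differ by at most $n^{-2}$.

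Consider the average value of the free agents. A small good that arrives when $j$ agents are free raises it by at most $n^{-2}/j$. A large good raises it by at most $n^{-2}$. The number of large goods preceding a fixed small good is uniform on $\{0,\dots,k\}$. So the final average $\bar u$ satisfies
$$\mathbb E\bar u\le\frac d{k+1}\sum_{j=d}^n\frac1j+\frac1n=\lambda+O(1/n),$$
however the assignment depends on the order. By AM–GM, $\mathrm{NSW}\le(n^2+d)^{k/n}\,\bar u^{d/n}$. Jensen's inequality gives
$$\frac{\mathbb E[\mathrm{NSW}]}{\mathrm{OPT}}\le(1+1/n)\big(\lambda+O(1/n)\big)^{d/n}=\rho+O(1/n).\qquad\square$$

*Remark 1.* If $d=\lceil n/e\rceil$ and the small goods come first, the same argument gives $e^{-1/e}+o(1)$. So Theorem 1 is asymptotically optimal in worst-case order.

*Remark 2.* An online algorithm whose *final* allocation is EF1 on every input is prefix-wise EF1, because all remaining goods might be worthless. Theorem 2 therefore covers all such algorithms too.

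### 3.2 Case I: Additive Valuations with Any Number of Agents

We begin with two elementary lemmas.

**Lemma 1 (Monotonicity).** *Run LV on a sequence of values in $[0,\infty]$, starting from arbitrary bundle values. The sorted vector of final values is coordinatewise nondecreasing in the initial values and in each term of the sequence.*

*Proof.* A step adds the new value to the first entry of the sorted vector and sorts again. Both operations preserve the coordinatewise order. $\square$

At least $n$ goods have positive value, so the equation $\sum_g\min\{v(g)/\mu,1\}=n$ has a largest positive solution $\mu$. We scale $v$ so that $\mu=1$:
$$\sum_{g\in M}\min\{v(g),1\}=n.\tag{2}$$
Call $g$ *large* if $v(g)>1$, and *small* otherwise. Let $k$ be the number of large goods and $d=n-k$. Maximality of $\mu$ gives $d\ge1$. The small goods have total value $d$.

**Lemma 2 (Normal form).** *In every run of LV, an agent with a large good receives nothing further. The final values $u_1\le\dots\le u_d$ of the other agents satisfy $1/n\le u_1\le1$, $u_d\le u_1+1$, and*
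$$\ln\frac{\mathrm{NSW}}{\mathrm{OPT}}\ge\frac1n\sum_{j=1}^d\ln u_j.\tag{3}$$

*Proof.* At any time, at least $d$ agents have no large good, and together they hold value at most $d$. So the least value is at most $1$. This proves the first claim and shows that $u_1\le1$ is the least final value. By (1), $u_d\le u_1+1$.

Delete the last goods of all agents except a poorest one. The remaining goods are worth at least $1$ by (2), and at most $nu_1$ by (1). Thus $u_1\ge1/n$.

For an optimal allocation $O$,
$$\sum_i\ln v(O_i)\le\sum_i\big(h(v(O_i))-1\big)\le\sum_gh(v(g))-n=\sum_{g\text{ large}}\ln v(g).$$
Since LV gives the large goods to distinct agents, (3) follows. $\square$

The next proof exchanges a prefix with a suffix, in the spirit of Lorden's bound on the overshoot of a random walk [16].

**Theorem 3 (A guarantee for every $n$).** *Under identical additive valuations, LV has random-order ratio at least $e^{-0.232}>0.79$.*

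*Proof.* Write $L=u_1$. For a sequence $P$ of goods, let $\ell(P)$ be the least value after running LV on $P$ from empty bundles. Fix a large good $g$ and write the arrival order as $PgQ$. The bundle that receives $g$ was worth $X_g=\ell(P)$. Lemma 1 gives $L\ge\ell(P)+\ell(Q)$. The map $PgQ\mapsto QgP$ is a bijection on orders. Hence, with $0/0=0$,
$$\mathbb E\frac{X_g}L\le\mathbb E\frac{\ell(P)}{\ell(P)+\ell(Q)}\le\frac12.$$

Put $z=\frac1{dL}\sum_{g\text{ large}}X_g$, so that $\mathbb Ez\le k/(2d)$. The average of the $u_j$ is $1-Lz$, and thus $0\le z\le1/L-1$. Concavity of the logarithm on $[L,L+1]$ gives
$$-\frac1d\sum_j\ln u_j\le F(z):=-\ln L-(1-L-Lz)\ln(1+1/L).$$
We claim that $F(z)\le c(1+2z)$ for $c=0.232$. Both sides are affine in $z$, so it suffices to check the endpoints.

At $z=1/L-1$ we have $F(z)=\ln(1/L)\le2c/L-1-\ln(2c)\le c(2/L-1)$, because $1+\ln0.464>0.232$.

At $z=0$ we have $F(0)=-L\ln L-(1-L)\ln(1+L)$. Its second derivative in $L$ is $(L-1)/(L(1+L)^2)\le0$. At $L=1/4$ its value is below $0.18$ and its derivative lies in $(0,0.01)$. So $F(0)<0.19<c$.

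Therefore $\mathbb E[-\sum_j\ln u_j]\le c(d+k)=cn$. Now apply (3) and Jensen's inequality. $\square$

### 3.3 Case II: Additive Valuations with Many Agents

**Theorem 4 (Optimality of LV).** *Under identical additive valuations, LV has random-order ratio at least $\rho-O(n^{-1/4}\log n)$.*

*Proof.* See Appendix B. $\square$

**Corollary 1.** *As $n\to\infty$, each of the following converges to $\rho=0.8189\ldots$: the random-order ratio of LV, the best ratio of an online EF1 algorithm, and the best ratio of a prefix-wise EF1 algorithm that knows the arrival sequence.*

*Remark 3 (Idea of the proof).* With many agents, each bundle behaves like a random walk that stops on passing a common level $L$. Call a step *heavy* if it is at least $L/\lambda$. An agent whose walk ends with a heavy step is charged for the value that she collected before it. Every other agent is charged a constant. The value collected before the first heavy step has a supermultiplicative tail. For a given probability of passing $L$, the total charge is then largest when this tail is exponential (Lemma 4). The instances of Theorem 2 produce exponential tails in the limit.

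### 3.4 Case III: Submodular Valuations

For submodular valuations, LV has no constant guarantee in worst-case order. Take $n$ goods of each of $n$ colors, and let $v$ count colors, so that $\mathrm{OPT}=n$. Present one good of each color, and then all other goods, both in order of color. Every agent ends with at most two colors.

**Theorem 5 (Submodular guarantee).** *Under an identical monotone submodular valuation, LV is prefix-wise EF1 and has random-order ratio at least $e^{-1/2}-O(n^{-1/6}\log^2n)$.*

*Proof.* See Appendix C. $\square$

## 4 Conclusion

For identical additive valuations and many agents, prefix-wise EF1 costs a fraction $1-\rho\approx18.1\%$ of the optimal NSW on the worst random-order instance. The least-valued-bundle rule loses no more than this, so no learned or clairvoyant policy has a better asymptotic guarantee. For submodular valuations, the same rule comes close to the limit for efficient offline algorithms.

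Two gaps remain. We have not determined the optimal additive ratio for each fixed $n$, and we do not claim that $e^{-1/2}$ is tight for submodular valuations.

# Appendix

## A Lemmas and Their Proofs

**Lemma 3 (The constant).** *We have $\lambda\le1/(e-1)$, and $\lambda\Lambda(x)-(1+\ln\lambda)x\le\gamma$ for all $x\in[0,1]$.*

*Proof.* The function $\Lambda$ is concave, and $(x,y)\mapsto x\ln(y/x)$ is concave and increasing in $y$. Hence $f$ is concave. Its derivative is
$$f'(x)=\ln\frac{\Lambda(x)}x-1+\frac{x\Lambda'(x)}{\Lambda(x)},$$
so $f'(1/e)=\ln(e-1)-1/(e-1)<0$ and $x^*<1/e$. Since $\Lambda(x)/x=\int_0^1x^{s-1}ds$ is decreasing, $\lambda\le e^{-1}/\Lambda(1/e)=1/(e-1)$.

The function $\lambda\Lambda(x)-(1+\ln\lambda)x$ is concave. At $x^*$ it has value $\gamma$ and derivative $f'(x^*)=0$. $\square$

The hypothesis of the next lemma is known in reliability theory as "new worse than used". Brown [6] showed that geometric sums satisfy it, and we repeat that short argument in Lemma 5.

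**Lemma 4 (Exponential tails are extremal).** *Let $K\in[0,\infty]$ be a random variable with $\Pr[K>s+t]\ge\Pr[K>s]\Pr[K>t]$ for all $s,t\ge0$. If $x=\Pr[K>1]>0$, then $\mathbb E\min\{K,1\}\le\Lambda(x)$.*

*Proof.* The case $x=1$ is trivial, so let $r=\ln(1/x)>0$. The function $\chi(s)=-\ln\Pr[K>s]$ is nondecreasing and subadditive, and $\chi(1)=r$. For $0\le t\le r$, let $q(t)$ be the length of the initial interval $\{s\ge0:\chi(s)<t\}$, which may be empty. Then $q$ is nondecreasing and $q(r)\le1$. Subadditivity of $\chi$ gives $q(t)+q(b-t)\le q(b)$ for $0\le t\le b\le r$.

Put $Q(b)=\int_0^bq(t)\,dt$. Integrating the last inequality over $t$ gives $2Q(b)\le bq(b)$. Thus the locally absolutely continuous function $Q(b)/b^2$ has a nonnegative derivative almost everywhere on $(0,r]$. Consequently
$$Q(b)\le b^2Q(r)/r^2\le b^2/(2r).$$
By Fubini's theorem and integration by parts,
$$\mathbb E\min\{K,1\}=\int_0^1e^{-\chi(s)}ds=e^{-r}+\int_0^re^{-t}q(t)\,dt=e^{-r}+e^{-r}Q(r)+\int_0^re^{-t}Q(t)\,dt.$$
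Substituting $Q(t)\le t^2/(2r)$ bounds the right side by $(1-e^{-r})/r=\Lambda(x)$. $\square$

**Lemma 5 (A single agent).** *Let $\xi_1,\xi_2,\dots$ be i.i.d. with values in $(0,1]\cup\{\infty\}$, and let $L>0$. Let $\tau$ be the first index at which the partial sum exceeds $L$, and let $S$ be that sum. Put $w=\mathbb E\sum_{j\le\tau}\min\{\xi_j,1\}$. Then*
$$\mathbb E[\ln S;\,S<\infty]\ge-\gamma-(1-w)\ln(e\lambda/L).$$

*Proof.* Let $p=L/\lambda>L$. Define $b(\xi)=h(\xi/p)$ for finite $\xi$, and $b(\infty)=1$. Let
$$Z=\sum_{j\le\tau}b(\xi_j)-1-\ln(S/p),$$
where the logarithm is omitted if $S=\infty$. We bound $\mathbb EZ$ from both sides.

*Upper bound.* Call a step heavy if it is at least $p$. Let $K$ be the sum of all steps before the first heavy step of the infinite sequence, with $K=\infty$ if there is none. A heavy step exceeds $L$, so $\xi_\tau$ is heavy exactly when $K\le L$.

If $K\le L$, the steps before $\tau$ contribute $K/p$ to $Z$. The other terms contribute $\ln(\xi_\tau/S)\le0$ if $\xi_\tau$ is finite, and $0$ otherwise. Hence $Z\le\lambda K/L$.

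If $K>L$, then $Z=y-1-\ln y$ with $y=S/p\in[\lambda,1+\lambda]$. This function of $y$ is convex. Lemma 3 gives $1+\lambda\ge e\lambda$, so its value at $1+\lambda$ is at most its value at $\lambda$. Hence $Z\le\lambda-1-\ln\lambda$.

With $x=\Pr[K>L]$, the two cases give
$$\mathbb EZ\le\lambda\,\mathbb E\min\{K/L,1\}-(1+\ln\lambda)x.$$
The event $K>s$ says that the walk passes $s$ without a heavy step. From that stopping time on, the steps are independent of the past. If they pass $t$ without a heavy step, then $K>s+t$. So $K/L$ satisfies the tail inequality of Lemma 4. If $x>0$, Lemmas 4 and 3 give $\mathbb EZ\le\gamma$. If $x=0$, almost surely all steps are heavy, so $K=0$ and $\mathbb EZ\le0\le\gamma$.

*Lower bound.* For $\xi\le1$, concavity gives $h(\xi/p)\ge\xi h(1/p)\ge\xi(1-\ln p)$. Let $z=\Pr[S<\infty]$. The finite steps up to $\tau$ have expected sum $w-(1-z)$. Therefore
$$\begin{aligned}\mathbb EZ&\ge(1-z)+(w-1+z)(1-\ln p)-1-\mathbb E[\ln S;S<\infty]+z\ln p\\&=-(1-w)(1-\ln p)-\mathbb E[\ln S;S<\infty].\end{aligned}$$
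Since $1-\ln p=\ln(e\lambda/L)$, the lemma follows. $\square$

The last lemma holds for any valuation and is used for Theorem 5. It bounds the effect of the dependence between a bundle and the goods that have not yet arrived. Let $g_s$ be the good arriving at step $s$, and let $S_s$ be the bundle to which LV adds it.

**Lemma 6 (Sampling).** *Let $\psi:2^M\times M\to[0,1]$ satisfy $\psi(S,g)=0$ for $g\in S$, and put $\bar\psi(S)=\frac1m\min\{n,\sum_g\psi(S,g)\}$. Let $I$ be a fixed set of $\varepsilon m$ steps among the first $(1-\varepsilon)m$. Then*
$$\mathbb E\Big(\sum_{s\in I}\big(\bar\psi(S_s)-\psi(S_s,g_s)\big)-\varepsilon^2n\Big)^+\le\sqrt n+n^2e^{-\varepsilon^3n/2}.$$

*Proof.* By scaling down each $\psi(S,\cdot)$ where necessary, we may assume $\sum_g\psi(S,g)=m\bar\psi(S)\le n$. Let $c_s$ be the average of $\psi(S_s,\cdot)$ over the goods remaining just before step $s$. This is the conditional mean of $\psi(S_s,g_s)$ given the past. For $s\in I$, at least $r_0=\varepsilon m$ goods remain, so the conditional variance is at most $c_s\le n/r_0$. Hence
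$$\mathbb E\Big|\sum_{s\in I}\big(c_s-\psi(S_s,g_s)\big)\Big|\le\sqrt n.$$
Call $s\in I$ *bad* if $c_s<\bar\psi(S_s)-\varepsilon n/m$. The sum $\sum_{s\in I}(\bar\psi(S_s)-c_s)$ is at most $\varepsilon^2n$ plus $n/m$ times the number of bad steps. Each step corresponds to a distinct pair $(i,j)$, where $i$ is the recipient and $j<m$ is the number of goods she holds. It suffices to show that each of these $nm$ pairs yields a bad step with probability at most $e^{-\varepsilon^3n/2}$.

Fix $(i,j)$, and generate the run from a uniform permutation $\pi$ of $M$ as follows. Whenever LV selects agent $i$, she takes the first unused good of $\pi$. Any other selected agent takes the last unused good. The recipient is selected before the good is seen, so each arrival is uniform among the remaining goods. Thus the run has the correct distribution.

Suppose that agent $i$ is selected while she holds $j$ goods and $r$ goods remain. Then her bundle is $S=\{\pi_1,\dots,\pi_j\}$, and
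$$c_s=Y_r:=\frac1r\sum_{l=1}^r\psi(S,\pi_{j+l}).$$
Condition on $\pi_1,\dots,\pi_j$. The averages $Y_r$, for $r_0\le r\le m-j$, form a reverse martingale with mean at least $\bar\psi=\bar\psi(S)$. By [12, Theorem 4], the expectation of a convex function of a sample sum is no larger without replacement than with replacement. This gives $\mathbb Ee^{-\varepsilon r_0Y_{r_0}}\le\exp(-r_0\bar\psi(1-e^{-\varepsilon}))$. By Doob's maximal inequality,
$$\Pr\Big[\min_{r\ge r_0}Y_r<\bar\psi-\frac{\varepsilon n}m\Big]\le\exp\Big(\varepsilon r_0\Big(\bar\psi-\frac{\varepsilon n}m\Big)-r_0\bar\psi\Big(\varepsilon-\frac{\varepsilon^2}2\Big)\Big)\le e^{-\varepsilon^3n/2},$$
where the last step uses $\bar\psi\le n/m$. $\square$

## B Proof of Theorem 4

Let $n$ be large and $\varepsilon=n^{-1/4}$. Use the normalization (2), and discard the goods of value zero. Replace the value of every large good by $\infty$. By Lemma 2, this changes neither the run nor $u_1,\dots,u_d$. The quantities NSW and OPT keep their original meaning, and we bound their ratio through (3).

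Let $a_1\ge\dots\ge a_m>0$ be the resulting values. Since $k<n$, (2) gives
$$\sigma:=\sum_{j>n}a_j=\sum_{j\le n}\big(1-\min\{a_j,1\}\big).$$

*The case $\sigma\le6\varepsilon n$.* If all but the $n$ largest values are set to zero, LV gives those $n$ goods to distinct agents. Lemma 1 then implies $\sum_j(1-u_j)^+\le\sigma$. For $u\ge1/n$, concavity gives $\ln u\ge-2(1-u)^+\ln n$. By (3), $\ln(\mathrm{NSW}/\mathrm{OPT})\ge-12\varepsilon\ln n$, which suffices.

From now on, assume $\sigma>6\varepsilon n$.

*Choosing the walk.* Let $q=\lceil\varepsilon n\rceil\le2\varepsilon n$ and $m_0=m-q$. Since $a_j\le1$ for $j>n$, we have $m\ge n+\sigma$, and so $m_0>(1+4\varepsilon)n$. A *draw* is a pair $(J,U)$ of independent variables, with $J$ uniform on $\{q+1,\dots,m\}$ and $U$ uniform on $[1-\varepsilon,1]$. Its value is $\xi=Ua_J$.

Define $\tau$, $S$ and $w$ as in Lemma 5. The steps are bounded away from zero and have no finite atoms, so $\mathbb E\tau$ is continuous in $L$. It equals $1$ for small $L$, and it tends to $m_0/(k-q)^+>m_0/n$ as $L\to\infty$. Since $(1-2\varepsilon)m_0/n>1$, we can choose $L$ with
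$$\mathbb E\tau=(1-2\varepsilon)m_0/n.$$
Wald's identity gives $w=\frac{1-2\varepsilon}{n}\sum_{j>q}\mathbb E\min\{Ua_j,1\}$ and $\Pr[S=\infty]=(1-2\varepsilon)(k-q)^+/n$. Together with (2), this yields
$$1-5\varepsilon\le w<1,\qquad\Pr[S=\infty]\ge k/n-4\varepsilon.\tag{4}$$

We claim that $\varepsilon\le L<1$. If $L\ge1$, then $\sum_{j\le\tau}\min\{\xi_j,1\}\ge1$ always, contradicting $w<1$. For the lower bound, the last draw has any given index with probability at most $\mathbb E\tau/m_0\le1/n$. Hence
$$w\le L+\mathbb E\min\{\xi_\tau,1\}\le L+\frac1n\sum_{j\le n}\min\{a_j,1\}\le L+1-6\varepsilon,$$
and (4) gives $L\ge\varepsilon$.

In particular, $S<2$ whenever $S$ is finite. Lemma 5 and (4) now give
$$\mathbb E\ln\min\{S,2\}-\frac kn\ln2\ge-\gamma-5\varepsilon\ln(e/\varepsilon)-4\varepsilon\ln2.\tag{5}$$

*An auxiliary run.* Give each agent $i$ her own infinite sequence of independent draws, with stopping index $\tau_i$ and stopped sum $S^{(i)}$. Run LV for $m_1=\lfloor(1-\varepsilon)m_0\rfloor$ steps, letting the selected agent take the next draw from her sequence. Each selection depends only on earlier draws. So the draws used, listed in order as $(J_s,U_s)$ for $s\le m_1$, are i.i.d.

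An agent above $L$ is never selected while another agent has value at most $L$. Therefore, on the event
$$E_1=\Big\{\sum_i\tau_i\le m_1\Big\},$$
each agent $i$ ends with value at least $S^{(i)}$.

For $j\ge0$, restarting the walk after step $j$ shows that $\mathbb E(\tau-j)^+\le\Pr[\tau>j]\,\mathbb E\tau$. Summing over $j$ gives $\mathbb E\tau^2\le2(\mathbb E\tau)^2$. Since $m_1-n\mathbb E\tau\ge\varepsilon m_0-1$, Chebyshev's inequality shows that $E_1$ fails with probability $O(1/(\varepsilon^2n))=O(n^{-1/2})$.

*Coupling with the real run.* Let $\pi(s)$ be the rank of $J_s$ among $J_1,\dots,J_{m_1}$ in increasing order, with ties broken uniformly at random. Then $\pi$ is a uniform permutation of $\{1,\dots,m_1\}$. List the goods numbered $\pi(1),\dots,\pi(m_1)$, and insert all other goods in uniformly random order and positions. The result is a uniform order of $M$, which we use for the real run.

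Let $E_2$ be the event that $|\{s:J_s\le j\}|\le j$ for all $j$. This count is zero for $j\le q$. For $j>q$, it is binomial with mean at most $(1-\varepsilon)j$. By the Chernoff bound, $E_2$ fails with probability at most
$$\sum_{j>q}e^{-\varepsilon^2j/2}=O\big(\varepsilon^{-2}e^{-\varepsilon^3n/2}\big)=O(n^{-1/2}).$$
On $E_2$ we have $\pi(s)\le J_s$, and hence $a_{\pi(s)}\ge U_sa_{J_s}$, for every $s$. Pad the auxiliary sequence with zeros at the inserted positions. By Lemma 1, the sorted values of the real run then dominate those of the auxiliary run.

*Concluding.* The real run ends with $k$ infinite values and with $u_1,\dots,u_d\le2$. Sum $\ln\min\{\cdot,2\}$ over both sorted vectors. On $E_1\cap E_2$, this gives
$$\frac1n\sum_{j=1}^d\ln u_j\ge Y:=\frac1n\sum_{i=1}^n\ln\min\{S^{(i)},2\}-\frac kn\ln2.$$
Note that $e^Y\le2$ always. By (3), Jensen's inequality and (5),
$$\frac{\mathbb E[\mathrm{NSW}]}{\mathrm{OPT}}\ge\mathbb Ee^Y-O(n^{-1/2})\ge e^{\mathbb EY}-O(n^{-1/2})\ge\rho-O(n^{-1/4}\log n).\qquad\square$$

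## C Proof of Theorem 5

Prefix-wise EF1 follows from (1). Let $B=\lceil n^{1/6}\rceil$ and $\varepsilon=1/B$. Goods whose marginal value is always zero do not affect the run, so we may add some and assume that $B$ divides $m$. Split the steps into phases $0,\dots,B-1$, each of $\varepsilon m$ consecutive steps.

*Fixing the scale.* Scale $v$ so that $\max_A\min_iv(A_i)=1$. Let $L\le1$ be the least final value of LV. Delete the last goods of all agents except a poorest one. By (1) and subadditivity, the remaining goods are worth at most $nL$. They include a whole bundle of a max-min allocation, since at most $n-1$ goods were deleted. Hence $L\ge1/n$ in every run.

Define
$$T(g)=\ln\max\{1,v(g)/e\},\qquad D=\ln\mathrm{OPT}-\frac1n\sum_gT(g),\qquad H=4+2\ln n.$$
By (1), a good worth more than $e$ is the last in its bundle. So there are at most $n$ such goods, and all other goods together are worth at most $n(L+e)\le2en$. Every set $O$ therefore satisfies $v(O)\le3en\exp(\sum_{g\in O}T(g))$. Applying this to the optimal bundles gives $D\le\ln(3en)$.

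*Marginal gains.* Let $\mathcal G=\{e^{j\varepsilon}:j\in\mathbb Z\}\cap[1/n,e]$, a set of size $O(B\log n)$. For $\mu\in\mathcal G$, the function $h(v(\cdot)/\mu)$ is monotone and submodular, because $h$ is increasing and concave. Put
$$\Delta_\mu(S,g)=h\big(v(S\cup\{g\})/\mu\big)-h\big(v(S)/\mu\big),\qquad\psi_\mu(S,g)=\big(\Delta_\mu(S,g)-T(g)\big)^+.$$
We have $\Delta_\mu(S,g)\le h(v(g)/\mu)\le h(e/\mu)+T(g)$, so $\psi_\mu\le H$.

Suppose that $v(S)\le\mu$. If $v(g)>e$, then $\Delta_\mu(S,g)\ge\ln(v(g)/\mu)\ge T(g)$. Thus $\Delta_\mu(S,g)=T(g)+\psi_\mu(S,g)$ for all $g$. Submodularity, applied to each optimal bundle $O_i$, gives
$$\sum_g\Delta_\mu(S,g)\ge\sum_i\Big(h\big(v(O_i)/\mu\big)-\frac{v(S)}\mu\Big)\ge n\Big(1+\ln\mathrm{OPT}-\ln\mu-\frac{v(S)}\mu\Big).$$
Since $1+D-\ln\mu\le H$, it follows that
$$\min\Big\{nH,\sum_g\psi_\mu(S,g)\Big\}\ge n\Big(1+D-\ln\mu-\frac{v(S)}\mu\Big).\tag{6}$$

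Apply Lemma 6 to $\psi_\mu/H$ for every $\mu\in\mathcal G$ and every phase but the last. Let $Z$ be the sum of all the resulting positive parts. Then
$$\mathbb EZ=O(B^2\sqrt n\log n)=O(n^{5/6}\log n).\tag{7}$$
Because $Z$ covers all of $\mathcal G$, we may now choose thresholds that depend on the run.

*The thresholds.* Fix a run. Let $\kappa$ be the smallest element of $\mathcal G$ that is at least $L$, so that $\kappa\le\min\{1,e^\varepsilon L\}$. For $0\le b\le B$, put $\mu_b=\kappa e^{1-b\varepsilon}\in\mathcal G$.

Let $\ell_b$ be the least bundle value at the end of phase $b$. Every step $s$ of that phase has $v(S_s)\le\ell_b\le\mu_b$. Let $\Gamma_b$ be the sum of $\Delta_{\mu_b}(S_s,g_s)$ over the phase.

By (6), the terms $\psi_{\mu_b}(S_s,g_s)$ of phase $b$ sum to at least $\varepsilon n(1+D-\ln\mu_b-\ell_b/\mu_b)$ minus an error. Over the first $B-1$ phases, the errors total at most $H(\varepsilon n+Z)$. In the last phase, the error is at most $\varepsilon nH$, because $\psi_{\mu_b}\ge0$. The terms $T(g_s)$ over all phases sum to exactly $\sum_gT(g)$. Hence
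$$\sum_{b=0}^{B-1}\Gamma_b\ge n\ln\mathrm{OPT}+\varepsilon n\sum_{b=0}^{B-1}\Big(1-\ln\mu_b-\frac{\ell_b}{\mu_b}\Big)-H(2\varepsilon n+Z).\tag{8}$$

*The potential.* Let $\phi_\mu(u)=h(u/\mu)-1+\ln\mu$. We follow $\Phi=\sum_i\phi_\mu(v(A_i))$, where $\mu=\mu_b$ during phase $b$ and $\mu$ is lowered to $\mu_{b+1}$ when that phase ends.

Initially, $\Phi=n(\ln\mu_0-1)=n\ln\kappa$. The arrivals of phase $b$ raise $\Phi$ by $\Gamma_b$. The derivative of $\phi_\mu(u)$ with respect to $\ln\mu$ is $(1-u/\mu)^+$. Since all bundles are worth at least $\ell_b$ at the end of phase $b$, lowering the threshold costs at most $\varepsilon n(1-\ell_b/\mu_b)$.

These costs cancel the corresponding terms in (8). Moreover, $\varepsilon\sum_{b=0}^{B-1}\ln\mu_b=\ln\kappa+(1+\varepsilon)/2$. So the final potential satisfies
$$\Phi\ge n\ln\mathrm{OPT}-\frac{(1+\varepsilon)n}2-H(2\varepsilon n+Z).$$

*Concluding.* At the end, $\mu=\kappa$. For $u\ge\kappa$ we have $\phi_\kappa(u)=\ln u$, and for $L\le u\le\kappa$ we have $\phi_\kappa(u)\le\ln\kappa\le\ln u+\varepsilon$. Thus $\Phi\le n\ln\mathrm{NSW}+\varepsilon n$. Taking expectations and using (7),
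$$\mathbb E\ln\frac{\mathrm{NSW}}{\mathrm{OPT}}\ge-\frac12-O(n^{-1/6}\log^2n).$$
Jensen's inequality completes the proof. $\square$
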